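# A Near-Optimal Number of Retrainings for Debiasing Machine Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing debiases a model without retraining it, but its usual optimality guarantees assume that the model approximates the Bayes regressor. Reductions to cost-sensitive classification need no such assumption. With many groups, however, they train about $1/\epsilon^2$ models to come within $\epsilon$ of the best fair classifier, and no method that outputs a mixture of the trained models can do better. We show that interleaving the two approaches brings this number down to about $1/\epsilon$. For statistical parity, $\lceil220/\epsilon\rceil$ training runs suffice for any number of groups. For any concave Lipschitz criterion of $M$ conditional prediction rates, $\epsilon^{-1}\,\mathrm{polylog}(M/\epsilon)$ runs suffice, even if the groups overlap and are unobserved at prediction time. This covers equalized odds and worst-group accuracy. Conversely, every black-box method needs $\Omega(1/\epsilon)$ runs.

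## 1 Introduction

**Background.** Let $\mathbf x\in\mathcal X$ be the features available at prediction time, $\mathbf s\in[K]$ a sensitive attribute, and $\mathbf y\in\{0,1\}$ a label. A classifier $f:\mathcal X\to[0,1]$ predicts $1$ with probability $f(x)$, and its error is $\mathrm{err}(f)=\mathbb E|f(\mathbf x)-\mathbf y|$. We call the problem *aware* if $\mathbf s=s(\mathbf x)$ can be read from the features.

**Definition 1 (Statistical Parity).** The disparity of $f$ is
$$\mathrm{disp}(f)=\max_k\mathbb E[f(\mathbf x)\mid\mathbf s=k]-\min_k\mathbb E[f(\mathbf x)\mid\mathbf s=k].$$
The classifier satisfies $\beta$ statistical parity if $\mathrm{disp}(f)\le\beta$.

There are two standard ways to enforce such a constraint around an existing training procedure. The reduction of Agarwal et al. (2018) retrains the model on reweighted data and returns a mixture of the results. It competes with the best fair mixture from the model class on every distribution, but it needs many training runs. The post-processing method of Alabdulmohsin and Lucic (2021) trains once and applies randomized thresholds. It is much cheaper, but its excess risk bound contains the distance between the trained score and the Bayes regressor. That distance does not vanish for a misspecified model.

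We ask how many training runs are needed to match in-processing with no assumption on the model. To state the question, fix events $E_1,\dots,E_M$ of positive probability, defined in terms of $(\mathbf x,\mathbf s,\mathbf y)$. They may overlap. The main example is the set of group-label pairs. The *rates* of $f$ are
$$r_z(f)=\mathbb E[f(\mathbf x)\mid E_z],\qquad z\in[M].$$

**Definition 2 (Learner).** A $\xi$-learner for a class $\mathcal H$ of classifiers maps each $c\in\mathbb R^M$ with $\|c\|_1\le1$ to a classifier $h_c:\mathcal X\to\{0,1\}$ such that
$$\langle c,r(h_c)\rangle\ge\langle c,r(h)\rangle-\xi\qquad\text{for all }h\in\mathcal H.$$
One call to the learner is a *training run*.

A training run is an ordinary cost-sensitive classification problem, of the kind used by existing reductions. Our benchmark is also theirs, namely the set $\mathrm{conv}(\mathcal H)$ of mixtures.

Our main contribution is to determine the number of runs when there are many groups. It is of order $1/\epsilon$, whereas the best bounds we know of in the literature are of order $1/\epsilon^2$. In the table, $\tilde O$ hides powers of $\log(M/\epsilon)$.

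| Method | Problem | Training runs |
|---|---|---|
| Reductions (Agarwal et al., 2018) | linear rate constraints, bounded multipliers | $O(\epsilon^{-2}\log(\#\text{constraints}))$ |
| Any mixture (Example 1) | statistical parity, $K\ge\epsilon^{-2}$ | $\Omega(\epsilon^{-2})$ |
| **Algorithm 1** (Theorem 1) | aware statistical parity, any $K$ | $\lceil220/\epsilon\rceil$ |
| **Algorithm 2** (Theorem 2) | any concave Lipschitz criterion, aware or not | $\tilde O(1/\epsilon)$ |
| **Any black-box method** (Theorem 3) | aware statistical parity, $K\ge1/\epsilon$ | $\Omega(1/\epsilon)$ |

**Remark.** The results are theoretical, and the resource they optimize is the number of training runs. Algorithm 1 only solves linear programs between runs. Algorithm 2 has large logarithmic factors. Its other computation is polynomial in the aware case, but exponential in $M$ in general (Proposition 1). Throughout, "fair" refers only to the stated constraints on rates.

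## 2 Related Work

Post-processing by group-wise randomized rules goes back to Hardt et al. (2016). It is near-optimal when the score is close to the Bayes regressor (Menon and Williamson, 2018; Alabdulmohsin and Lucic, 2021; Xian et al., 2023), and can be far from optimal otherwise (Woodworth et al., 2017). Hu et al. (2023) and Globus-Harris et al. (2023) replace the Bayes assumption with variants of multiaccuracy and multicalibration. The standard algorithms for these properties use on the order of $\epsilon^{-2}$ or more calls to a learner. Casacuberta et al. (2026) and Okoroafor (2026) give recent oracle bounds for such tasks.

In-processing reductions play a no-regret algorithm against the learner (Chen et al., 2017; Agarwal et al., 2018; Kearns et al., 2018; Diana et al., 2021). Their bounds are of order $\epsilon^{-2}$ or larger. Faster rates are known for smooth unconstrained metrics, and cutting-plane methods need only $\mathrm{poly}(M)\log(1/\epsilon)$ runs when $M$ is small (Narasimhan et al., 2024). With many constraints, Klein and Young (2015) showed that the factor $\epsilon^{-2}$ is unavoidable for methods that average the oracle's answers.

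The closest precedent is in boosting. Alon et al. (2021) reduce the number of weak hypotheses with edge $\gamma$ from $\tilde O(\gamma^{-2})$ to $\tilde O(\gamma^{-1})$ by using aggregation rules other than a majority vote. Their argument separates all pairs of oppositely labeled examples, so it relies on realizability. We obtain the same quadratic saving in agnostic, constrained problems, by a different argument.

Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) study convex optimization in nondual geometries. The latter obtain an $\tilde O(1/\epsilon)$ method for Euclidean-Lipschitz functions on the $\ell_1$ ball by choosing stable points in nested level sets. We also exploit the stability of points in nested level sets. Our dual problem, however, is Lipschitz only in $\ell_1$, and the saving must come from post-processing.

Several of our ingredients are classical. Algorithm 1 combines convex hulls of operating points (Provost and Fawcett, 2001) with multi-cut decomposition (Birge and Louveaux, 1988). Algorithm 2 is a level method (Lemaréchal et al., 1995) with maximum-entropy iterates (Warmuth et al., 2006), and its inner loop is a form of decision calibration (Zhao et al., 2021). The analysis borrows Doob's maximal argument, the Rademacher–Menshov dyadic decomposition, and the idea of bounding Riemann–Stieltjes sums by variation norms (Young, 1936).

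## 3 Near-Optimal Algorithms for Retraining

**Notation.** Random variables are in boldface, $[K]=\{1,\dots,K\}$, and $[a]^+=\max\{a,0\}$. We write $P_z$ for the law of $\mathbf x$ given $E_z$, and $\Delta_d$ for the set of distributions on $d$ points. We first assume that rates can be computed exactly, as they can on a training sample. Sampling error is treated in Section 4.

The following example is a version of the Klein–Young obstruction. It shows that a better choice of queries alone cannot help.

**Example 1 (Mixing is not enough).** Let $W$ be a Hadamard matrix with rows and columns $0,\dots,K$, whose row $0$ and column $0$ consist of ones. Let group $k$ be the single point $k$, and let $h_i(k)=(1+W_{ik})/2$ for $i,k\in[K]$. The uniform mixture has zero disparity.

Now let $w$ be a distribution on $T$ of these classifiers, and put $u_k=\sum_iw_iW_{ik}$. Then $\sum_{k\ge1}u_k=-1$ and $\sum_{k\ge1}u_k^2=(K+1)\|w\|_2^2-1$. So the numbers $u_1,\dots,u_K$ have variance at least $1/T-2/K$. The disparity is half their range, which is at least their standard deviation. Disparity at most $\epsilon$ therefore requires $T\ge1/(\epsilon^2+2/K)$.

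**Algorithm for statistical parity.** Consider the aware case, with the group-label pairs as events. Put
$$p_k=\mathbb P(\mathbf s=k),\qquad\rho_k(f)=\mathbb E[f(\mathbf x)\mid\mathbf s=k],\qquad\gamma_k(f)=\mathbb E[(2\mathbf y-1)f(\mathbf x)\mid\mathbf s=k].$$
Then $\mathrm{err}(f)=\mathbb P(\mathbf y=1)-\sum_kp_k\gamma_k(f)$. We allow any constraint $\rho(f)\in\mathcal C$, where $\mathcal C\subseteq[0,1]^K$ is nonempty, closed and convex. Examples are $\beta$ statistical parity, parity among overlapping unions of groups, and budgets.

The algorithm keeps a pool of classifiers and lets each group use its own mixture of them. For the pool $\{0,1,h_1,\dots,h_t\}$, which includes the two constant classifiers, define
$$\varphi^t_k(\tau_k)=\max_{h\in\text{pool}}\big\{\gamma_k(h)-\tau_k\rho_k(h)\big\},\qquad\Gamma(\tau)=\max_{\rho\in\mathcal C}\sum_kp_k\tau_k\rho_k.$$

> **Algorithm 1 (Retrain and Remix).**
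>
> **Training:** For $t=0,\dots,T-1$:
> 1. Choose $\tau^t\in[-1,1]^K$ minimizing $\sum_kp_k\varphi^t_k(\tau_k)+\Gamma(\tau)$.
> 2. Train $h_{t+1}=h_c$ with $c_{(k,y)}=\frac12\mathbb P(\mathbf s=k,\mathbf y=y)(2y-1-\tau^t_k)$, and add it to the pool.
>
> Then choose distributions $\pi_1,\dots,\pi_K$ on the pool that minimize the error of the rule below, subject to $\rho\in\mathcal C$.
>
> **Prediction:** Draw $h\sim\pi_{s(x)}$ and output $h(x)$.

When $\mathcal C$ is a polytope, both optimization steps are linear programs.

**Algorithm for general criteria.** Let $\Phi:[0,1]^M\to\mathbb R$ be concave and $1$-Lipschitz in $\ell_\infty$. The goal is to compete with
$$\mathrm{OPT}=\sup_{h\in\mathrm{conv}(\mathcal H)}\Phi(r(h)).$$
Define the Lagrangian
$$\mathcal L(c,f)=\max_{r'\in[0,1]^M}\big\{\Phi(r')+\langle c,r(f)-r'\rangle\big\}.$$
It is affine in $f$. As a function of $c$, it is convex and $1$-Lipschitz in $\ell_1$. By the minimax theorem,
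$$\min_{\|c\|_1\le1}\mathcal L(c,f)=\max_{r'}\big\{\Phi(r')-\|r(f)-r'\|_\infty\big\}=\Phi(r(f)).\tag{1}$$
We parametrize the $\ell_1$ ball by $c(\lambda)_z=\lambda_z-\lambda_{M+z}$, with $\lambda\in\Delta_{2M}$.

Group membership may now be hidden, so the algorithm estimates it from the predictions of the models trained so far. It works in phases. Each phase tries to improve the current classifier $f$ by flipping some of its predictions, and uses the following three objects. We assume here that each $P_z$ has finite support.

*Flips.* Extend $P_z$ to pairs $\omega=(x,b)$ by drawing $b\sim\mathrm{Bernoulli}(f(x))$. Let $\mu=\frac1M\sum_zP_z$, let $\Omega$ be its support, and let $\sigma(x,b)=1-2b$. For a set $B$ of pairs, the classifier $f^B$ draws $b$ in the same way. It outputs $1-b$ if $(x,b)\in B$, and $b$ otherwise. Writing $P[B]=\sum_{\omega\in B}\sigma(\omega)P(\omega)$, we have
$$\mathcal L(c,f^B)=\mathcal L(c,f)+\sum_zc_zP_z[B].\tag{2}$$

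*Estimates.* Let $\mathcal T$ be a finite family of sets and $\kappa\in(0,1)$ a tolerance. Let $Q_z$ minimize $\mathrm{KL}(Q\|\mu)$ over the distributions $Q$ on $\Omega$ that satisfy
$$Q\le M\mu,\qquad|Q[B]-P_z[B]|\le\kappa\quad\text{for all }B\in\mathcal T.\tag{3}$$
The distribution $P_z$ is always feasible. As shown in Appendix B.2, the density $q_z=Q_z/\mu$ has the form
$$q_z(\omega)=\min\Big\{M,\;w_z\prod_{B\in\mathcal T}w_{z,B}^{\,\sigma(\omega)1_B(\omega)}\Big\}\tag{4}$$
with positive weights. We use this formula to define $q_z$ outside $\Omega$.

*Scores.* Let $Q^t_z$ and $q^t_z$ denote the estimates of round $t$. For $a\in\mathbb R^M$, put
$$Y^t_a(\omega)=\sigma(\omega)\sum_za_zq^t_z(\omega),$$
$$F^t(a)=\{\omega:\ Y^t_a(\omega)>1,\ \ Y^u_a(\omega)\le1\text{ for all }u<t\},\qquad B^t(a)=\bigcup_{u\le t}F^u(a).$$
Thus $Y^t_c(\omega)$ is the estimated benefit of flipping $\omega$. The set $B^t(c/\theta)$ contains the pairs whose benefit exceeds $\theta$ under some current or past estimate.

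> **Algorithm 2 (Retrain and Flip).** Let $L=\ln(6M/\epsilon)$. Start with $f\equiv0$ and $V=\Phi(r(f))+1$. While $V-\Phi(r(f))>\epsilon$, run a phase. Then output $f$.
>
> **Phase:** Put $v=\Phi(r(f))$, $S=(V-v)/2$ and $\alpha=S/(25L)$. Let $\ell$ be the least positive integer with $(2^\ell-1)S>256\ell^4L^2$. Put $n=2^\ell$ and $\kappa=\alpha/(2n)$. Set $\mathcal B=\{\emptyset\}$ and $\mathcal T=\emptyset$, and run Calibrate$(0)$. For $t=1,2,\dots$:
> 1. Let $\Lambda=\{\lambda\in\Delta_{2M}:\mathcal L(c(\lambda),f^B)\le v+\alpha\text{ for all }B\in\mathcal B\}$. If $\Lambda$ is empty, replace $f$ by the mixture of $\{f^B:B\in\mathcal B\}$ that maximizes $\Phi$, and end the phase. Otherwise let $\lambda$ have maximum entropy in $\Lambda$, and put $c=c(\lambda)$.
> 2. If some $B=B^{t-1}(c/\theta)$ with $\theta>0$ satisfies $\mathcal L(c,f^B)>v+2\alpha$, add it to $\mathcal B$ and return to step 1.
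> 3. **Train** $h_t=h_c$. If $\mathcal L(c,h_t)\le v+S$, set $V=v+S$ and end the phase.
> 4. Add $D_t=\{(x,b):h_t(x)\ne b\}$ to $\mathcal T$, and run Calibrate$(t)$.
>
> **Calibrate$(t)$:** Compute all $Q^t_z$ from the current $\mathcal T$. If $|Q^t_z[F^t(a)]-P_z[F^t(a)]|>2\kappa$ for some $z$ and $a$, add $F^t(a)$ to $\mathcal T$ and repeat. Otherwise freeze the $Q^t_z$.

Only step 3 calls the learner.

## 4 Theoretical Analysis

We begin with statistical parity.

**Theorem 1 (Statistical Parity).** *Let $\epsilon\in(0,1)$ and $T=\lceil220/\epsilon\rceil$. Given a $\xi$-learner for $\mathcal H$, Algorithm 1 outputs a classifier $f$ with $\rho(f)\in\mathcal C$ and*
$$\mathrm{err}(f)\le\mathrm{err}(h^\star)+2\xi+\epsilon$$
*for every $h^\star\in\mathrm{conv}(\mathcal H)$ with $\rho(h^\star)\in\mathcal C$.*

*Proof.* See Appendix A. Each group has a concave curve of attainable gain against acceptance rate. We track this curve on a geometric grid around the group's current rate. Every run raises the tracked values unless the optimum has already improved, and the values can rise by only a constant in total. ∎

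The constraint holds exactly, and $T$ does not depend on $K$ or on the group sizes. Suppose the algorithm is run on a sample and the trained models lie in a class of VC dimension $d$. Both $\rho_k(f)$ and $\gamma_k(f)$ are averages over the pool. So with probability $1-\delta$ they are within $O(\sqrt{(d+\log(K/\delta))/N_k})$ of their population values, where $N_k$ is the sample size of group $k$.

Our main theorem extends the saving to all concave criteria and removes the need to observe the groups.

**Theorem 2 (General Criteria).** *Let $\Phi$ be concave and $1$-Lipschitz in $\ell_\infty$, let the $P_z$ have finite support, and let $\epsilon\in(0,1)$. Given a $\xi$-learner for $\mathcal H$, Algorithm 2 makes*
$$O\!\left(\frac{L^3\log^4(2L/\epsilon)}{\epsilon}\right)\text{ training runs},\qquad L=\ln\frac{6M}{\epsilon},$$
*and outputs $f$ with $\Phi(r(f))\ge\mathrm{OPT}-\xi-\epsilon$. The value $f(x)$ depends on $x$ only through the predictions of the trained models.*

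*Proof.* See Appendix B. A run that does not end its phase reveals flips of total benefit about $S$ that no earlier estimate predicted. For each $\omega$, these unpredicted benefits are bounded by a Riemann–Stieltjes sum of the cost vectors against the estimates. Both sequences come from entropy projections onto nested convex sets. We show that all such sums are then polylogarithmic on average, which limits a phase to $\tilde O(1/S)$ runs. ∎

Worst-group accuracy is directly of this form. Constrained problems follow by bisection.

**Corollary 1 (Constraints).** *Suppose the events include the group-label pairs and $\xi$ is known. Let $g$ be convex and $1$-Lipschitz in $\ell_\infty$, and let $h^\star\in\mathrm{conv}(\mathcal H)$ satisfy $g(r(h^\star))\le0$. Then $\tilde O(1/\epsilon)$ training runs yield $f$ with*
$$\mathrm{err}(f)\le\mathrm{err}(h^\star)+\xi+2\epsilon,\qquad g(r(f))\le\xi+\epsilon.$$

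*Proof.* We have $\mathrm{err}(f)=e(r(f))$ for an affine $1$-Lipschitz function $e$. For a target $e_0\in\{0,\epsilon,\dots,\epsilon\lceil1/\epsilon\rceil\}$, apply Theorem 2 to $\Phi=\min\{e_0-e,\,-g\}$. Call $e_0$ successful if the output has $\Phi\ge-\xi-\epsilon$. Every target $e_0\ge\mathrm{err}(h^\star)$ is successful. In $O(\log(2/\epsilon))$ trials, bisection finds a successful target that is either $0$ or preceded by an unsuccessful one. This target is at most $\mathrm{err}(h^\star)+\epsilon$. ∎

Statistical parity corresponds to $g=(\mathrm{disp}-\beta)/2$. Equal opportunity and equalized odds use the same expression with rates conditioned on the label, taking the maximum over both labels for equalized odds.

**Generalization and Running Time.** The amount of data needed for post-processing does not depend on the size of the model.

**Proposition 1.** *Let the $P_z$ be arbitrary, and fix a $\xi$-learner for them. Draw $N\ge\mathrm{poly}(M/\epsilon)\log(2/\delta)$ fresh points from each $P_z$, for a suitable universal polynomial. Run Algorithm 2 on the empirical distributions, rounding each query toward zero to multiples of $\epsilon/M$. The bound of Theorem 2 on the number of runs holds, and with probability at least $1-\delta$ the population rates satisfy*
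$$\Phi(r(f))\ge\mathrm{OPT}-\xi-7\epsilon.$$
*Besides training and evaluating the models, the algorithm solves $\mathrm{poly}(MN/\epsilon)$ convex programs with polynomially many variables and performs $(MN/\epsilon)^{O(M)}$ arithmetic operations. In the aware case with group-label events, a variant with the same guarantees, whose output also reads $s(x)$, needs only $\mathrm{poly}(MN/\epsilon)$ operations.*

The proof is in Appendix C. If $\mathcal H$ has VC dimension $d$, weighted empirical risk minimization on a separate sample of $O((d+\log(M/\delta))/\xi^2)$ points per event is a $\xi$-learner with probability $1-\delta$, by uniform convergence.

**Optimality.** A *black-box method* receives $N$ i.i.d. labeled examples and makes $T$ calls. Each call returns the full description of a member of $\mathcal H$. The member may be chosen by any rule, for instance exact minimization on any weighted dataset the method supplies. The method may use unlimited computation and may output any classifier.

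**Theorem 3 (Lower Bounds).** *Let $\epsilon\le1/40$, and let $N$ be arbitrary. In each case below there is a random aware instance on a finite domain, on which every black-box method with the stated number of calls fails with probability at least $0.99$.*

*(a) Statistical parity. Let $K\ge2$ and $T\le\frac12\min\{K-1,\lfloor1/(40\epsilon)\rfloor\}$. Some $h^\star\in\mathrm{conv}(\mathcal H)$ has zero disparity. Failure means that $\mathrm{disp}(f)>\epsilon$ or $\mathrm{err}(f)>\mathrm{err}(h^\star)+\epsilon$.*

*(b) Worst-group accuracy. For infinitely many $K$, the statement holds with $T\le\ln K/(16\epsilon\ln(1/\epsilon))$. Failure means that the worst-group accuracy is below $\mathrm{OPT}-\epsilon$.*

*Proof.* See Appendix D. Each model contains information about only a small fraction of the groups, and nothing useful can be done in a group about which nothing was revealed. ∎

By part (a), the number of runs needed for aware statistical parity with $K\ge1/\epsilon$ groups is $\Theta(1/\epsilon)$. Part (b) shows that Theorem 2 is optimal up to logarithmic factors, and that some logarithmic dependence on $M$ is necessary there.

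## 5 Conclusion

With many groups, matching the best fair mixture from an arbitrary model class takes about $1/\epsilon$ training runs. No black-box method can do it with a constant number of runs, and methods that only mix the trained models need about $1/\epsilon^2$. Post-processing between runs achieves the optimal order.

Two questions remain open. The first is the exact logarithmic factor in Theorem 2. The second is whether $\tilde O(1/\epsilon)$ runs are attainable in polynomial time when the groups are hidden at prediction time.

## A Proof of Theorem 1

### A.1 Duality

For $\rho\in[0,1]$, let $U^t_k(\rho)$ be the largest value of $\gamma_k$ over mixtures of $\{0,1,h_1,\dots,h_t\}$ with $\rho_k=\rho$. This function is concave in $\rho$ and nondecreasing in $t$, and
$$\varphi^t_k(\tau)=\max_{\rho\in[0,1]}\{U^t_k(\rho)-\tau\rho\}.$$

Every classifier $h$ satisfies $|\gamma_k(h)|\le\rho_k(h)$ and $|\gamma_k(1)-\gamma_k(h)|\le1-\rho_k(h)$. Hence $U^t_k(\rho)\le U^t_k(0)+\rho$ and $U^t_k(\rho)\le U^t_k(1)+1-\rho$. By concavity, $U^t_k$ is $1$-Lipschitz.

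Let $v_t=\max_{\rho\in\mathcal C}\sum_kp_kU^t_k(\rho_k)$. The output has error $\mathbb P(\mathbf y=1)-v_T$. The Lipschitz property and the minimax theorem give
$$v_t=\max_{\rho\in\mathcal C,\ \rho'\in[0,1]^K}\sum_kp_k\big(U^t_k(\rho'_k)-|\rho'_k-\rho_k|\big)=\min_{\tau\in[-1,1]^K}\Big\{\sum_kp_k\varphi^t_k(\tau_k)+\Gamma(\tau)\Big\}.\tag{5}$$

Put $v^\star=\sum_kp_k\gamma_k(h^\star)-2\xi$. We must show that $v^\star-v_T\le\epsilon$. Initially $v^\star-v_0\le1$, since errors lie in $[0,1]$.

The query in round $t$ has $\|c\|_1\le1$ and $2\langle c,r(h)\rangle=\sum_kp_k(\gamma_k(h)-\tau^t_k\rho_k(h))$. The learner's guarantee extends to mixtures, so
$$\sum_kp_k\varphi^{t+1}_k(\tau^t_k)\ge2\langle c,r(h_{t+1})\rangle\ge2\langle c,r(h^\star)\rangle-2\xi\ge v^\star-\Gamma(\tau^t).$$
Write $G^t_k=\varphi^{t+1}_k(\tau^t_k)-\varphi^t_k(\tau^t_k)\ge0$. Since $\tau^t$ attains the minimum in (5),
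$$\sum_kp_kG^t_k\ge v^\star-v_t.\tag{6}$$

### A.2 Progress

Fix a round $t_0$ with $S=v^\star-v_{t_0}>0$, and suppose that $v_{t_0+n}\le v_{t_0}+S/4$. We show that $n\le54/S$.

Let $\rho^\circ\in\mathcal C$ attain $v_{t_0}$. For $t_0\le t<t_0+n$, define
$$d^t_k=\varphi^t_k(\tau^t_k)-\big(U^t_k(\rho^\circ_k)-\tau^t_k\rho^\circ_k\big)\ge0.$$
We have $\sum_kp_k\tau^t_k\rho^\circ_k\le\Gamma(\tau^t)$ and $\sum_kp_kU^t_k(\rho^\circ_k)\ge v_{t_0}$. So (5) and (6) give
$$\sum_kp_kd^t_k\le v_t-v_{t_0}\le S/4,\qquad\sum_kp_kG^t_k\ge3S/4.\tag{7}$$

Let $I=\lceil\log_2(16/S)\rceil$, and define a grid and a potential for each group:
$$R_k=\big(\{\rho^\circ_k\}\cup\{\rho^\circ_k\pm2^{-i}:1\le i\le I\}\big)\cap[0,1],\qquad\Pi^t_k=\sum_{\rho\in R_k}U^t_k(\rho).$$
We claim that
$$\Pi^{t+1}_k-\Pi^t_k\ge\tfrac12(G^t_k-d^t_k)-S/8.\tag{8}$$
No summand of the potential decreases, so it suffices to find one grid point with this increase.

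Drop the index $k$, and write $\tau=\tau^t$, $\varphi=\varphi^t(\tau)$, $G=G^t$ and $d=d^t$. The function $A(\rho)=U^{t+1}(\rho)-\tau\rho$ is concave and $2$-Lipschitz. It attains its maximum $\varphi+G$ at some point $\rho'$, and $A(\rho^\circ)\ge\varphi-d$. Moreover, $U^{t+1}(\rho)-U^t(\rho)\ge A(\rho)-\varphi$ for every $\rho$. There are two cases.

- If $|\rho'-\rho^\circ|<2^{-I}$, then $A(\rho^\circ)-\varphi\ge G-S/8$.
- Otherwise, $R$ contains a point $\rho''=\theta\rho'+(1-\theta)\rho^\circ$ with $\theta\in[\frac12,1]$. By concavity, $A(\rho'')-\varphi\ge\theta G-(1-\theta)d\ge(G-d)/2$.

This proves (8). Together with (7), it shows that $\sum_kp_k\Pi^t_k$ increases by at least $S/8$ in each of the $n$ rounds.

We now bound the total increase. Let $\delta_k=U^{t_0+n}_k(\rho^\circ_k)-U^{t_0}_k(\rho^\circ_k)\ge0$. Then $\sum_kp_k\delta_k\le v_{t_0+n}-v_{t_0}\le S/4$. By the Lipschitz property, the increase at $\rho\in R_k$ is at most $\delta_k+2|\rho-\rho^\circ_k|$. Summing over the grid and the groups,
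$$\frac{nS}{8}\le\frac{(2I+1)S}{4}+4\le\frac{S\,(11+2\log_2(1/S))}{4}+4\le\frac{27}{4}.$$
The last step holds because the expression increases with $S$ on $(0,1]$. Hence $n\le54/S$.

A gap of $S$ therefore falls below $3S/4$ within $55/S$ rounds. Summing the geometric series over the gaps that exceed $\epsilon$ gives at most $220/\epsilon$ rounds. ∎

## B Proof of Theorem 2

### B.1 Two Lemmas on Sequences

Let $n=2^\ell$. For a real sequence $a=(a_0,\dots,a_{n-1})$, define the norm
$$\|a\|_*=|a_0|+\sum_{k=0}^{\ell-1}\Bigg(\sum_{i=0}^{2^{\ell-k-1}-1}\big(a_{(2i+1)2^k}-a_{2i\cdot2^k}\big)^2\Bigg)^{1/2}.$$

**Lemma 1.** *For all sequences $a$ and $b$:*

*(i) The entrywise square satisfies $\|a^2\|_*\le2\|a\|_*^2$.*

*(ii) For all indices $t_0<t_1<\dots<t_p$,*
$$\Big|\sum_{i=1}^pa_{t_i}(b_{t_i}-b_{t_{i-1}})\Big|\le2\|a\|_*\|b\|_*.$$

*Proof.* A *step sequence* is a sequence that is constant on each block of a given partition of the indices into intervals. Its *size* is the Euclidean norm of its list of block values.

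Let $\lfloor t\rfloor_k$ be $t$ rounded down to a multiple of $2^k$. Then
$$a_t=a_0+\sum_{k=0}^{\ell-1}\big(a_{\lfloor t\rfloor_k}-a_{\lfloor t\rfloor_{k+1}}\big).$$
The $k$-th summand is constant on the dyadic blocks of length $2^k$. It vanishes on the even blocks and equals $a_{(2i+1)2^k}-a_{2i\cdot2^k}$ on block $2i+1$. So $a$ is a sum of $\ell+1$ step sequences whose sizes add up to $\|a\|_*$.

In particular, $\max_t|a_t|\le\|a\|_*$. Part (i) follows from $|a_t^2-a_u^2|\le2\|a\|_*|a_t-a_u|$ and $a_0^2\le\|a\|_*|a_0|$.

By bilinearity, it suffices to prove (ii) for step sequences $a$ and $b$, with their sizes in place of the norms. Group the terms by the block of $a$ that contains $t_i$. Each group telescopes, so the sum equals
$$\sum_ja_{u_j}(b_{u_j}-b_{u_{j-1}})$$
for some $u_0<u_1<\cdots$, where $u_1,u_2,\dots$ lie in distinct blocks of $a$. Thus $\sum_ja_{u_j}^2\le\mathrm{size}(a)^2$.

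A difference $b_{u_j}-b_{u_{j-1}}$ is nonzero only if the step leaves one block of $b$ and enters another. Each block is entered at most once and left at most once. Thus $\sum_j(b_{u_j}-b_{u_{j-1}})^2\le4\,\mathrm{size}(b)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

We use three standard facts. First, if $p$ minimizes $\mathrm{KL}(\cdot\|\nu)$ on a closed convex set that contains $p'$, then (Csiszár, 1975)
$$\mathrm{KL}(p'\|p)\le\mathrm{KL}(p'\|\nu)-\mathrm{KL}(p\|\nu).\tag{9}$$
Second, $\mathrm{KL}(p'\|p)\ge\|\sqrt{p'}-\sqrt p\|_2^2$. Third, $\mathrm{KL}(p'\|p)\ge\frac12\|p'-p\|_1^2$, which is Pinsker's inequality.

**Lemma 2.** *Let $\nu$ be a positive distribution on a finite set $J$. Let $\mathcal K_0\supseteq\dots\supseteq\mathcal K_{n-1}$ be nonempty closed convex sets of distributions on $J$, and let $p^t$ minimize $\mathrm{KL}(\cdot\|\nu)$ on $\mathcal K_t$. Suppose that $\mathrm{KL}(p^t\|\nu)\le L$ for all $t$, where $L,\ell\ge1$. Then*
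$$\sum_{j\in J}\big\|(p^t_j)_t\big\|_*\le8\ell^2L.$$

*Proof.* Put $\Psi_t=\mathrm{KL}(p^t\|\nu)$. By the first two facts, $\|\sqrt{p^t}-\sqrt{p^u}\|_2^2\le\Psi_t-\Psi_u$ for $u<t$. For fixed $k$, the intervals $[2i\cdot2^k,(2i+1)2^k]$ are disjoint. So the corresponding squared increments of $\sqrt p$, summed over $i$ and $j$, total at most $L$. By Minkowski's inequality,
$$\Big(\sum_j\big\|(\sqrt{p^t_j})_t\big\|_*^2\Big)^{1/2}\le1+\ell\sqrt L\le2\ell\sqrt L.$$
Now apply Lemma 1(i) to each coordinate. ∎

### B.2 Termination of the Inner Loops and Correctness

*Form of the estimates.* The distribution $(1-\kappa/2)P_z+(\kappa/2)\mu$ satisfies (3) and is positive on $\Omega$. The function $x\ln x$ has derivative $-\infty$ at $0$, so the minimizer is positive too. The constraints are affine, so Lagrange multipliers exist. They express $\ln q_z(\omega)$ as an affine function of the values $\sigma(\omega)1_B(\omega)$, minus a nonnegative term that vanishes unless $q_z(\omega)=M$. This is (4).

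By induction, every set and every estimate depends on $(x,b)$ only through $b$ and the trained models' predictions at $x$. The output therefore depends on $x$ only through those predictions.

*Calibrate terminates.* Within a phase, $\mathcal T$ only grows. So $\mathrm{KL}(Q_z\|\mu)$ is nondecreasing, and it is at most $\ln M\le L$ by (3). Adding a violated set moves some $Q_z$ by more than $\kappa$ in $\ell_1$. By (9) and Pinsker's inequality, its divergence then rises by at least $\kappa^2/2$. Hence Calibrate adds at most $2ML/\kappa^2$ sets per phase.

*Steps 1 and 2 terminate.* Maximizing entropy is the same as minimizing the divergence from the uniform distribution, which is at most $\ln(2M)\le L$. After step 2 adds $B$, the next $\lambda$, if there is one, lowers $\mathcal L(c(\lambda),f^B)$ by more than $\alpha$. So $\lambda$ moves by more than $\alpha$ in $\ell_1$. The same argument gives $|\mathcal B|\le2+2L/\alpha^2$.

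*Ending in step 1.* If $\Lambda$ is empty, then $\min_{\|c\|_1\le1}\max_{B\in\mathcal B}\mathcal L(c,f^B)>v+\alpha$. By the minimax theorem and (1), the new classifier has $\Phi>v+\alpha$.

*Ending in step 3.* For every $h\in\mathrm{conv}(\mathcal H)$, the learner's guarantee and (1) give
$$v+S\ge\mathcal L(c,h_t)\ge\mathcal L(c,h)-\xi\ge\Phi(r(h))-\xi.$$

Initially $V\ge\mathrm{OPT}$, because $\Phi$ is $1$-Lipschitz on the unit cube. So $V\ge\mathrm{OPT}-\xi$ at all times. When the algorithm stops, $\Phi(r(f))\ge V-\epsilon\ge\mathrm{OPT}-\xi-\epsilon$.

### B.3 The Number of Runs in a Phase

**Lemma 3.** *A phase makes at most $n-1$ training runs.*

*Proof.* Suppose that rounds $1,\dots,n-1$ all reach step 4. Let $\lambda^t$ and $c^t=c(\lambda^t)$ be the values used in step 3 of round $t$. Put $\lambda^0=\lambda^1$ and $c^0=c^1$. For $1\le t<n$, define
$$Z_t(\omega)=\max_{u<t}\big[Y^u_{c^t}(\omega)\big]^+.$$
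By (1), and because $\emptyset\in\mathcal B$,
$$v\le\mathcal L(c^t,f)\le v+\alpha.\tag{10}$$

**The new estimate predicts a large benefit.** We have $f^{D_t}=h_t$ and $\mathcal L(c^t,h_t)>v+S$. By (2) and (10), $\sum_zc^t_zP_z[D_t]>S-\alpha$. The set $D_t$ belongs to $\mathcal T$ when the $Q^t_z$ are computed, and $\|c^t\|_1\le1$. Hence
$$\mathbb E_\mu\big[Y^t_{c^t}\big]^+\ge\mathbb E_\mu\big[Y^t_{c^t}1_{D_t}\big]=\sum_zc^t_zQ^t_z[D_t]\ge S-\alpha-\kappa\ge S-2\alpha.\tag{11}$$

**The old estimates predict a small benefit.** Fix $\theta>0$. The sets $F^u=F^u(c^t/\theta)$ with $u<t$ partition the set $\{Z_t>\theta\}=B^{t-1}(c^t/\theta)$. Therefore
$$\begin{aligned}\theta\,\mu(Z_t>\theta)&\le\sum_{u<t}\mathbb E_\mu\big[Y^u_{c^t}1_{F^u}\big]=\sum_{u<t}\sum_zc^t_zQ^u_z[F^u]\\&\le\sum_zc^t_zP_z\big[B^{t-1}(c^t/\theta)\big]+2\kappa t\;\le\;3\alpha.\end{aligned}$$
The second inequality is the stopping condition of Calibrate$(u)$, which holds for every $a$ and so for $a=c^t/\theta$. The last inequality uses $2\kappa t\le\alpha$, together with (2), (10) and the fact that step 2 found no set to add.

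Since $Z_t\le M$, integrating over $\theta$ gives
$$\mathbb E_\mu Z_t\le3\alpha+3\alpha\ln\frac{M}{3\alpha}\le3\alpha\ln\frac M\alpha\le9L\alpha.\tag{12}$$
For the last step, $S>\epsilon/2$ implies $M/\alpha\le\frac{25}{3}Le^L$, which is at most $e^{3L}$ because $L\ge\ln6$.

We have $2\alpha+9L\alpha\le11L\alpha\le S/2$. So (11) and (12) yield
$$\mathbb E_\mu\sum_{t=1}^{n-1}\Big(\big[Y^t_{c^t}\big]^+-Z_t\Big)\ge\frac{(n-1)S}{2}.\tag{13}$$

**The difference is bounded by a Riemann–Stieltjes sum.** Fix $\omega\in\Omega$. Let $t_1<\dots<t_p$ be the rounds in $\{1,\dots,n-1\}$ with $Y^t_{c^t}(\omega)>0$, and let $t_0=0$. Every $Z_t$ is nonnegative, and $Z_{t_i}\ge Y^{t_{i-1}}_{c^{t_i}}$. So, at $\omega$,
$$\begin{aligned}\sum_{t=1}^{n-1}\Big(\big[Y^t_{c^t}\big]^+-Z_t\Big)&\le\sum_{i=1}^p\Big(Y^{t_i}_{c^{t_i}}-Y^{t_{i-1}}_{c^{t_i}}\Big)=\sigma(\omega)\sum_z\sum_{i=1}^pc^{t_i}_z\big(q^{t_i}_z(\omega)-q^{t_{i-1}}_z(\omega)\big)\\&\le2\sum_z\big\|(c^t_z)_t\big\|_*\,\big\|(q^t_z(\omega))_t\big\|_*,\end{aligned}\tag{14}$$
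by Lemma 1(ii). The times $t_i$ depend on $\omega$, but they no longer appear in the bound.

The $\lambda^t$ are entropy projections onto nested convex sets. So are the $Q^t_z$, for each $z$. Lemma 2 gives
$$\sum_z\|(c^t_z)_t\|_*\le\sum_{j=1}^{2M}\|(\lambda^t_j)_t\|_*\le8\ell^2L,\qquad\mathbb E_\mu\|(q^t_z(\omega))_t\|_*=\sum_{\omega\in\Omega}\|(Q^t_z(\omega))_t\|_*\le8\ell^2L.$$
Take expectations in (14) and compare with (13). This gives $(n-1)S\le256\ell^4L^2$, which contradicts the choice of $\ell$. ∎

### B.4 Summing over the Phases

The minimality of $\ell$ gives $n\le2+512\ell^4L^2/S$. Since $S>\epsilon/2$, it follows that $\ell=O(\log(2L/\epsilon))$.

By Appendix B.2, each phase either halves the gap $V-\Phi(r(f))=2S$ or lowers it by at least $\alpha$. In both cases the gap is multiplied by at most $1-1/(50L)$. So there are $O(L^2)$ phases, and
$$\sum_{\text{phases}}\frac1S\le\frac2\epsilon\cdot50L.$$
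By Lemma 3, the total number of runs is $O(L^3\log^4(2L/\epsilon)/\epsilon)$. ∎

## C Proof of Proposition 1

### C.1 Generalization

After rounding, there are at most $(2M/\epsilon+1)^M$ possible queries. The learner is fixed before the sample is drawn. Its possible answers therefore form a fixed set $\mathcal H_0$ of at most that size.

By induction over the phases, the output is a mixture of deterministic classifiers. Each of them starts from the prediction $0$ and applies one flip set from each phase that ended in step 1.

By Appendices B.2 and B.4, the algorithm creates $\mathrm{poly}(M/\epsilon)$ sets and estimates in total, whatever the value of $N$. They can be evaluated at a point in their order of creation, using (4). So each of these deterministic classifiers is computed by a program with at most $R=\mathrm{poly}(M/\epsilon)$ real constants, arithmetic operations and comparisons. Its inputs are the predictions of at most $R$ members of $\mathcal H_0$.

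A class computed by a fixed program with $R$ real parameters and $R$ such operations has VC dimension $O(R^2)$ (Goldberg and Jerrum, 1995). There are at most $2^{O(R\log R)}|\mathcal H_0|^R$ choices of program and inputs. A union of $m$ classes of VC dimension at most $d$ has VC dimension $O(d+\log m)$. Hence all possible outputs lie in the convex hull of one fixed class of VC dimension $\mathrm{poly}(M/\epsilon)$.

Fix $h^\star\in\mathrm{conv}(\mathcal H)$ with $\Phi(r(h^\star))\ge\mathrm{OPT}-\epsilon$, and let $\hat r$ denote empirical rates. By uniform convergence and a union bound over $z$, with probability $1-\delta$ we have $\|\hat r-r\|_\infty\le\epsilon$ on that convex hull, on $\mathcal H_0$, and at $h^\star$.

If $c'$ is the rounding of $c$, then $\|c'\|_1\le1$ and $\|c-c'\|_1\le\epsilon$. So
$$\langle c,\hat r(h_{c'})-\hat r(h^\star)\rangle\ge\langle c',r(h_{c'})-r(h^\star)\rangle-3\epsilon\ge-\xi-3\epsilon.$$
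On the sample we thus have a $(\xi+3\epsilon)$-learner for $\{h^\star\}$. Theorem 2 gives $\Phi(\hat r(f))\ge\Phi(\hat r(h^\star))-\xi-4\epsilon$. Passing back to population rates costs $2\epsilon$, and the choice of $h^\star$ costs one more $\epsilon$.

### C.2 Running Time

Step 1, the estimates (3) and the evaluations of $\mathcal L$ are convex programs. Step 2 is a sweep over $\theta$, with at most $|\Omega|+1\le2MN+1$ distinct outcomes.

It remains to search for $a$ in Calibrate. The set $F^t(a)\cap\Omega$ is constant on each face of the arrangement of the hyperplanes $\{a:Y^u_a(\omega)=1\}$, for $u\le t$ and $\omega\in\Omega$. There are at most $n|\Omega|$ hyperplanes in $\mathbb R^M$. Enumerating the faces takes $(n|\Omega|)^{O(M)}$ operations.

In the aware case, let $\Omega_k$ be the part of $\Omega$ in group $k$. For $z=(k,y)$, add to (3) the requirement that $Q_z$ be supported on $\Omega_k$. The feasible sets are still nested, closed and convex, and they still contain $P_z$. The derivation of (4) now uses $\mu(\cdot\mid\Omega_k)\le M\mu$ in place of $\mu$ to build a feasible point, and the formula gains the factor $1\{s(x)=k\}$. The rest of Appendix B is unchanged, and Appendix C.1 applies with the group indicators as extra inputs.

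Now $Q^t_z[F^t(a)]$ and $P_z[F^t(a)]$ depend only on the two coordinates $a_{(k,0)}$ and $a_{(k,1)}$. The search splits into $K$ planar arrangements and takes polynomial time. ∎

## D Proof of Theorem 3

### D.1 Hidden Sets

Both constructions use disjoint *blocks*, each consisting of $n$ pairs of equally likely points. Each block has a *hidden set* $A$ that contains one point from every pair, chosen by independent fair coins. The law of $\mathbf x$ does not depend on the coins.

The class is $\mathcal H=\{h_1,\dots,h_m\}$, and each $h_i$ depends only on the hidden sets of certain prescribed blocks. A block is *unrevealed* if none of the returned classifiers depends on its hidden set.

**Lemma 4.** *If $n$ is large enough, then with probability at least $0.99$ the output $f$ satisfies, in every unrevealed block,*
$$\frac1n\Big(\sum_{x\in A}f(x)-\sum_{x\in\text{block}\setminus A}f(x)\Big)\le\epsilon.\tag{15}$$

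*Proof.* Fix a sequence $i_1,\dots,i_T$ and a block on which $h_{i_1},\dots,h_{i_T}$ do not depend. Consider the output that the method would produce if its calls were answered by these classifiers.

Condition on the method's randomness, the sample, and the hidden sets of the other blocks. This fixes the output. The coins of the pairs that the sample missed remain independent and fair.

The pairs that the sample touched contribute at most $N/n$ to (15), which is at most $\epsilon/2$ for large $n$. By Hoeffding's inequality, the remaining pairs contribute more than $\epsilon/2$ with probability at most $e^{-n\epsilon^2/8}$. A union bound over the $m^T$ sequences and all blocks completes the proof. ∎

### D.2 Statistical Parity

Let $m=\min\{K-1,\lfloor1/(40\epsilon)\rfloor\}$ and $\zeta=1/(4m)\ge10\epsilon$. The instance is as follows.

- Each group $i\le m$ has probability $1/(2m)$. Half of its mass is on a single point with label $1$. The other half is uniform on a block with hidden set $A_i$. The label is a fair coin on $A_i$, and is $0$ on the rest of the block.
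- The other $K-m$ groups share probability $1/2$ equally. Each consists of a point with label $1$ and conditional mass $\frac12+\zeta$, and a point with label $0$.
- The classifier $h_i$ accepts exactly $A_i$ and the points whose label is surely $1$.

Every $h_i$ attains the Bayes error. So does their uniform mixture $h^\star$, which has acceptance rate $\frac12+\zeta$ in every group.

Suppose that (15) holds and $\mathrm{disp}(f)\le\epsilon$. Let $\rho$ be the smallest acceptance rate of $f$. We bound the error of $f$ in excess of the Bayes error, conditionally on each group.

In each of the last $K-m$ groups, the acceptance rate is at most $\rho+\epsilon$. So the excess error is at least $\frac12+\zeta-\rho-\epsilon$.

In an unrevealed group $i\le m$, the classifier accepts conditional mass at least $\rho-\frac12$ inside the block. Each point of the block has conditional mass $1/(4n)$. By (15), the accepted mass in $A_i$ exceeds the accepted mass in the rest of the block by at most $\epsilon/4$. So the excess error is at least $\frac12(\rho-\frac12)-\epsilon/8$.

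The groups of the first kind have total probability $1/2$. Since $T\le m/2$, those of the second kind have total probability at least $1/4$. Excess errors are nonnegative, so we may lower these weights to $1/8$ and $1/4$:
$$\mathrm{err}(f)-\mathrm{err}(h^\star)\ge\frac18\Big(\frac12+\zeta-\rho-\epsilon\Big)+\frac14\Big(\frac{\rho-\frac12}{2}-\frac\epsilon8\Big)=\frac{\zeta-\epsilon}{8}-\frac{\epsilon}{32}>\epsilon.$$

### D.3 Worst-Group Accuracy

For an integer $j\ge1$, let $m=\lfloor j/(4\epsilon)\rfloor$ and $K=\binom mj$. The groups are indexed by the $j$-element subsets $J\subseteq[m]$. Each group is uniform on one block, and its label is the indicator of the hidden set. The classifier $h_i$ equals the label on the groups with $i\in J$, and is $0$ elsewhere.

The uniform mixture has accuracy $\frac12+\frac{j}{2m}\ge\frac12+2\epsilon$ in every group. If $T\le m-j$, some $J$ avoids all the returned indices. By (15), the accuracy of $f$ in that group is at most $\frac12+\frac\epsilon2$, which is below $\mathrm{OPT}-\epsilon$.

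Finally, $K\le(em/j)^j\le\epsilon^{-j}$, so
$$m-j\ge\frac{j}{16\epsilon}\ge\frac{\ln K}{16\,\epsilon\ln(1/\epsilon)}.\qquad∎$$
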